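\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\bs}{\boldsymbol}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\EX}{E_{\mathcal{X}^2}}
\newcommand{\mt}{\mu_{\bs\theta}}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]

\title{A Short Proof of the Robustness of $\beta$-Graph Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Okuno and Shimodaira's theorem that the \textit{empirical moment $\beta$-score} is robust against noisy link weights.
Sorting the node pairs $(i,j)$ by $i+j$ modulo $n$ bounds the sampling error in one line, and H\"older's inequality bounds the bias in another.
The proof needs no auxiliary lemma, and it yields a finite-sample bound with an asymptotically optimal constant.
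\end{abstract}

\section{INTRODUCTION}

Graph embedding~(GE) assigns vectors to the nodes of a graph so that their similarities predict the link weights.
When GE is fitted by maximum likelihood~\citep{okuno2018}, spurious links between dissimilar nodes can distort the fit.
\citet{okuno2019} therefore introduced \textit{$\beta$-GE}, whose loss, the \textit{empirical moment $\beta$-score~(EMBS)}, is derived from the density-power divergence of \citet{basu1998}.
Their main theorem (Theorem~3.1) says that EMBS computed from noisy weights agrees with the noise-free population score, apart from a constant, a small bias, and a sampling error of order $1/\sqrt{n}$.

The original proof rests on three supplementary results.
Their Theorem~A.1 is a law of large numbers for dependent arrays.
As in the variance calculation for $U$-statistics by \citet{hoeffding1948}, it is proved by expanding the variance over pairs of links, bounding the covariances, and counting the links that overlap.
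Their Lemma~A.3 applies this law to EMBS.
Their Lemma~A.4 bounds the bias by constructing a new density from the noise and applying Lyapunov's inequality under it; the treatment of the bias is adapted from Lemma~3.1 of \citet{fujisawa2008}.
The same variance expansion is used in the later extension to hyperlinks~\citep[Theorem~3]{okuno2020}, and we know of no other proof of the robustness theorem.

Our proof avoids the expansion by one observation, illustrated in Figure~\ref{fig:classes}: \emph{two different links with the same index sum modulo $n$ have no node in common}.
EMBS thus splits into $n$ sums, and within each of them the variances simply add.

\begin{figure}[htbp]
\centering
\begin{tabular}{c|ccccc}
$i+j \bmod 5$ & $0$ & $1$ & $2$ & $3$ & $4$ \\
\hline
links & $(1,4)$ & $(1,5)$ & $(2,5)$ & $(1,2)$ & $(1,3)$ \\
      & $(2,3)$ & $(2,4)$ & $(3,4)$ & $(3,5)$ & $(4,5)$
\end{tabular}
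\caption{\textbf{The ten links on five nodes, sorted by index sum.} No node appears twice in a column.}
\label{fig:classes}
\end{figure}

The tools are classical.
Splitting a dependent sum into sums of independent terms is due to \citet[Section~5]{hoeffding1963}, who averages over all $n!$ orderings of the sample.
\citet{janson2004} extended the idea through colorings of a dependency graph, and \citet{gradwohl2007} allowed limited independence within each color, which is the setting closest to our variance step.
Coloring by index sum is the familiar round-robin construction; see \citet{miglioli2025} for a recent use of such partitions with $U$-statistics.
We claim only the resulting simplification of the robustness proof, and not these ideas.

This paper does the following.
\begin{enumerate}[(1)]
\item We prove the robustness theorem in full, with no covariance expansion, no count of overlapping links, and no change of measure (Section~\ref{sec:robust}).
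\item We obtain from the same proof an explicit bound on the sampling error, whose constant is asymptotically optimal (Section~\ref{subsec:sharp}).
\item We make explicit three conventions on which the original proof relies (Section~\ref{subsec:noise}), and show that the theorem fails if any of them is dropped (Section~\ref{subsec:necessary}).
\end{enumerate}

\section{$\beta$-GRAPH EMBEDDING}

This section recalls the setting of \citet{okuno2019}.

\subsection{Empirical Moment $\beta$-Score}

We observe data vectors $\bs x_1,\ldots,\bs x_n$ in a compact set $\mathcal{X}\subset\mathbb{R}^p$, where $n\ge 2$, and a weight $w_{ij}\ge 0$ for each link in $\In:=\{(i,j)\mid 1\le i<j\le n\}$.
The expected weight is modeled by a continuous function $\mt:\mathcal{X}^2\to[0,\infty)$ with parameter $\bs\theta\in\bs\Theta$.
In GE one takes
\begin{equation}
\mt(\bs x,\bs x')=\exp\bigl(\langle f_{\bs\psi}(\bs x),f_{\bs\psi}(\bs x')\rangle-\gamma\bigr),
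\qquad \bs\theta=(\bs\psi,\gamma),
\label{eq:model}
\end{equation}
with $f_{\bs\psi}$ continuous, but we use only the fact that each $\mt$ is bounded.
For $\beta>0$, put
\[
\ell(w,m):=-w\,\frac{m^{\beta}-1}{\beta}+\frac{m^{1+\beta}}{1+\beta}.
\]
EMBS is
\begin{equation}
L_{\beta,n}(\bs\theta):=\frac{1}{|\In|}\sum_{(i,j)\in\In}h_{ij},
\qquad
h_{ij}:=\ell\bigl(w_{ij},\mt(\bs x_i,\bs x_j)\bigr),
\label{eq:embs}
\end{equation}
and $\beta$-GE estimates $\bs\theta$ by minimizing it.

\subsection{Noisy Link Weights}
\label{subsec:noise}

Let $\mu_*\ge0$ be the correct expected weight and $\eta_*\ge0$ the expected noise, both functions on $\mathcal{X}^2$.
The data satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The $\bs x_i$ are i.i.d., and $E(w_{ij}\mid\bs x_i,\bs x_j)=\mu_*(\bs x_i,\bs x_j)+\eta_*(\bs x_i,\bs x_j)$.
\item[(A2)] $\sup_{i<j}E(w_{ij}^2)<\infty$.
\item[(A3)] $(w_{ij},\bs x_i,\bs x_j)$ and $(w_{kl},\bs x_k,\bs x_l)$ are independent whenever $\{i,j\}\cap\{k,l\}=\emptyset$.
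\end{enumerate}
We write $V$ for variance and $\EX$ for expectation over $(\bs x_1,\bs x_2)$, omitting these arguments.
For $\beta_0>0$ and $\varepsilon>0$, the noise-free score, the total noise, and the restricted parameter set are
\[
u_\beta(\mu_*,\mt):=\EX\bigl(\ell(\mu_*,\mt)\bigr),
\qquad
\alpha:=\EX(\eta_*),
\qquad
\bs\Theta_\varepsilon:=\bigl\{\bs\theta\in\bs\Theta\bigm|\EX(\eta_*\mt^{\beta_0})<\varepsilon\bigr\}.
\]
These expectations are finite, because $\mt$ is bounded and $\EX(\mu_*+\eta_*)=E(w_{12})<\infty$.

\medskip\noindent
\textbf{Relation to the original statement:}
We follow the proof of \citet{okuno2019} on three points that their statement leaves implicit.
\begin{enumerate}[(i)]
\item They display EMBS as a sum, but work with the average (\ref{eq:embs}) in proving their Lemma~A.3.
\item Condition (A3) is the independence hypothesis of their Theorem~A.1, which they apply to the triples $(w_{ij},\bs x_i,\bs x_j)$.
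\item They write the moment condition as $E(w_{ij}^2\mid\bs x_i,\bs x_j)<\infty$, and use it to bound $E(h_{ij}^2)$ uniformly in $(i,j)$.
We express it as (A2). Apart from the finiteness just noted, we use it only for that same purpose.
\end{enumerate}
They also assume that $\mu_*=\mu_{\bs\theta_*}$ on the support of $(\bs x_1,\bs x_2)$ for some $\bs\theta_*\in\bs\Theta$, and that $\EX(\eta_*\mu_*^{\beta_0})<\varepsilon_*\le\varepsilon$.
These conditions place $\bs\theta_*$ in $\bs\Theta_\varepsilon$. The proof does not need them, so we omit them.

\section{ROBUSTNESS OF $\beta$-GRAPH EMBEDDING}
\label{sec:robust}

We state and prove the theorem in Section~\ref{subsec:proof}, and compare the proof with the original in Section~\ref{subsec:compare}.

\subsection{Main Theorem and Its Proof}
\label{subsec:proof}

We use H\"older's inequality in the form $E(A^{1-r}B^{r})\le E(A)^{1-r}E(B)^{r}$, valid for integrable $A,B\ge0$ and $0<r\le1$, with $0^0:=1$.

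\begin{theo}[{\citealp[Theorem~3.1]{okuno2019}}, with an explicit remainder]
\label{theo:main}
Assume (A1)--(A3), and let $\varepsilon>0$ and $0<\beta\le\beta_0$.
There is a non-random function $M(\bs\theta)\ge0$, not depending on $n$, such that every $\bs\theta\in\bs\Theta_\varepsilon$ satisfies
\begin{align}
L_{\beta,n}(\bs\theta)&=u_\beta(\mu_*,\mt)+\alpha\beta^{-1}-M(\bs\theta)\,\varepsilon^{\beta/\beta_0}+R_n,
\label{eq:expansion}\\
M(\bs\theta)&\le\alpha^{1-\beta/\beta_0}\beta^{-1},
\label{eq:M}
\end{align}
with $R_n=O_p(1/\sqrt n)$.
More precisely, $\sigma^2:=\sup_{i<j}V(h_{ij})$ is finite and
\begin{equation}
E(R_n^2)\le\frac{2\sigma^2}{n-1}.
\label{eq:R}
\end{equation}
\end{theo}

\noindent
\textbf{Proof:}
Put $r:=\beta/\beta_0$ and $M(\bs\theta):=\beta^{-1}\varepsilon^{-r}\EX(\eta_*\mt^\beta)\ge0$, and fix $\bs\theta\in\bs\Theta_\varepsilon$.
As $\mt$ is bounded, $|h_{ij}|\le C(1+w_{ij})$ for a constant $C$, so $\sigma^2<\infty$ by (A2).

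\smallskip\noindent
\textit{Bias.}
Since $\ell$ is affine in its first argument, (A1) gives
\[
E(h_{ij})=\EX\bigl(\ell(\mu_*+\eta_*,\mt)\bigr)=u_\beta(\mu_*,\mt)+\alpha\beta^{-1}-M(\bs\theta)\,\varepsilon^{r}.
\]
Hence (\ref{eq:expansion}) holds with $R_n:=L_{\beta,n}(\bs\theta)-E(L_{\beta,n}(\bs\theta))$, and (\ref{eq:M}) is H\"older's inequality:
\begin{equation}
\EX(\eta_*\mt^{\beta})=\EX\bigl(\eta_*^{1-r}\,(\eta_*\mt^{\beta_0})^{r}\bigr)\le\alpha^{1-r}\varepsilon^{r}.
\label{eq:holder}
\end{equation}

\smallskip\noindent
\textit{Sampling error.}
For $s=0,\ldots,n-1$, let $S_s$ be the sum of $h_{ij}-E(h_{ij})$ over the links $(i,j)\in\In$ with $i+j\equiv s\pmod n$.
Either node of such a link determines the other, so these links are disjoint, and the terms of $S_s$ are pairwise independent by (A3).
The Cauchy--Schwarz inequality now gives
\begin{equation}
|\In|^2E(R_n^2)
=E\Bigl(\Bigl(\sum_{s=0}^{n-1}S_s\Bigr)^{2}\Bigr)
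\le n\sum_{s=0}^{n-1}E(S_s^2)
=n\sum_{(i,j)\in\In}V(h_{ij})
\le n\,|\In|\,\sigma^2.
\label{eq:cs}
\end{equation}
This is (\ref{eq:R}), because $|\In|=n(n-1)/2$.
By Markov's inequality, $\mathbb{P}(\sqrt n\,|R_n|>t)\le4\sigma^2/t^2$ for all $t>0$ and $n\ge2$, so $R_n=O_p(1/\sqrt n)$.
\qed

\subsection{Comparison with the Original Proof}
\label{subsec:compare}

The function $M$ and the computation of the mean are those of \citet{okuno2019}. As in their theorem, the remainder is controlled at each fixed $\bs\theta$.
The two proofs differ in both estimates.

Line (\ref{eq:cs}) replaces their law of large numbers for dependent arrays.
We never write down, bound, or count the covariances of overlapping links.
The shorter argument is also more accurate.
Each link meets $2n-3$ links, itself included, so their count would give $(2n-3)|\In|\sigma^2$ on the right of (\ref{eq:cs}), about twice our bound.
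The sorting by index sum is special to pairs, and we make no claim about the hyperlinks of \citet{okuno2020}.

Line (\ref{eq:holder}) replaces their Lemma~A.4, which reweights the law of $(\bs x_1,\bs x_2)$ by $\eta_*/\alpha$, verifies that the result is a probability distribution, applies Lyapunov's inequality, and transforms back.
Lyapunov's inequality is a case of H\"older's, and applying the latter directly removes the detour.
It also avoids dividing by $\alpha$, so the noise-free case $\alpha=0$ is included.

\section{EXAMPLES}

This section is not needed for the proof.
We show that the constants in Theorem~\ref{theo:main} cannot be lowered, and that the conventions (i)--(iii) of Section~\ref{subsec:noise} cannot be dropped.

\medskip\noindent
\textbf{Common setting:}
Let the $x_i$ be i.i.d.\ uniform on $\mathcal{X}=[0,1]$.
In (\ref{eq:model}), take $f_\psi\equiv\psi\in[0,1]$ and $\gamma=0$.
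Let $\mu_*\equiv1$, which corresponds to $\psi=0$, and evaluate EMBS at $\psi=\sqrt{\log2}$, where $\mt\equiv2$.
Choose $\beta=1$, $\beta_0=2$, and any $\varepsilon=\varepsilon_*>4\alpha$.
Then the model is correctly specified, both parameter values lie in $\bs\Theta_\varepsilon$, and
\[
u_\beta(\mu_*,\mt)=1,\qquad h_{ij}=2-w_{ij}.
\]
In particular, if $w_{ij}=1+b(x_i)+b(x_j)$ for an integrable function $b\ge0$, then (A1) and (A3) hold with $\eta_*(x,x')=b(x)+b(x')$, and
\begin{equation}
L_{\beta,n}(\bs\theta)=1-\frac2n\sum_{i=1}^n b(x_i).
\label{eq:additive}
\end{equation}

\subsection{Sharpness of the Constants}
\label{subsec:sharp}

Let $b$ in (\ref{eq:additive}) be the indicator of $[0,1/2]$, so that $\alpha=1$ and $\sigma^2=1/2$.
Then $E(R_n^2)=1/n$, while the bound (\ref{eq:R}) is $1/(n-1)$.
Moreover, $M(\bs\theta)=2/\sqrt\varepsilon$ tends to $1$, the bound in (\ref{eq:M}), as $\varepsilon\downarrow4$.

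\subsection{Necessity of the Conventions}
\label{subsec:necessary}

Each example below has integer weights and satisfies (A1) and $E(w_{ij}^2\mid x_i,x_j)<\infty$.
In the first three, the weights are independent of the data vectors and have mean $1$.
Thus $\alpha=0$, and (\ref{eq:expansion})--(\ref{eq:M}) would assert that $L_{\beta,n}(\bs\theta)=1+O_p(1/\sqrt n)$.

\medskip\noindent
\textbf{Without averaging:}
If $w_{ij}\equiv1$, the sum of the $h_{ij}$ equals $|\In|$ and diverges.

\medskip\noindent
\textbf{Without independence:}
Let all the weights equal one random variable, uniform on $\{0,2\}$.
Then (A2) holds, but $|L_{\beta,n}(\bs\theta)-1|=1$ for every $n$.

\medskip\noindent
\textbf{Without a uniform moment bound:}
Let the weights be independent, with $w_{ij}=j^3$ with probability $j^{-3}$ and $w_{ij}=0$ otherwise.
Then (A3) holds and each $E(w_{ij}^2)$ is finite.
Since $\sum_{j\ge2}(j-1)j^{-3}<\infty$, the Borel--Cantelli lemma shows that almost surely only finitely many weights are nonzero.
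Hence $L_{\beta,n}(\bs\theta)\to2$ almost surely.

\medskip\noindent
\textbf{With conditional moments only:}
Finite conditional second moments do not suffice even for identically distributed weights.
In (\ref{eq:additive}), take $b(x)=\lfloor x^{-3/4}\rfloor$ for $x>0$ and $b(0)=0$.
The variables $B_i:=b(x_i)$ are i.i.d.\ and non-negative, with $t^{4/3}\,\mathbb{P}(B_1>t)\to1$ as $t\to\infty$.
For such variables, $n^{-3/4}\sum_{i\le n}(B_i-E(B_i))$ converges in distribution to a non-degenerate stable law~\citep[Section~XVII.5]{feller1971}.
Therefore $n^{1/4}\{L_{\beta,n}(\bs\theta)-E(L_{\beta,n}(\bs\theta))\}$ has a non-degenerate limit, and $L_{\beta,n}(\bs\theta)=c+O_p(1/\sqrt n)$ fails for every constant $c$.

\section{CONCLUSION}

We have derived the robustness theorem for $\beta$-GE from two one-line estimates, (\ref{eq:holder}) for the bias and (\ref{eq:cs}) for the sampling error.
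The argument works under the conditions used in the original proof, dispenses with its three supplementary results, and replaces the $O_p(1/\sqrt n)$ term by an explicit and asymptotically sharp bound.

\end{document}
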